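# Online Budgeted Matching near the Small-Bid Limit: Tight Randomized Ratios against the Offline LP

Claude

*Autonomous unpublished manuscript*

## Abstract

The best competitive ratio for Online Budgeted Matching (OBM) tends to $1-1/e$ as the maximum bid-budget ratio $\kappa$ tends to zero. Existing guarantees for general bids lose at least a term linear in $\kappa$, with or without the Fractional Last Matching (FLM) assumption. We find the leading term of the optimal loss in both models. Our results concern randomized algorithms that know $\kappa$, face an oblivious adversary, and are compared with the offline linear program. As $\kappa\to0$, the optimal ratio is

$$1-\frac1e-\frac{\kappa}{e}+O(\kappa^2)\ \text{ without FLM},\qquad 1-\frac1e-\frac{\kappa^2}{8e}+O(\kappa^{2.01})\ \text{ with FLM}.$$

Thus FLM changes the order of the loss. Randomization is essential, because deterministic algorithms lose $\Omega(\kappa)$ in both models. Our algorithms round a fractional allocation by online vector balancing. The constant $1/(8e)$ needs a further rule for spending the end of each budget, for which we claim no efficient implementation.

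## 1 Introduction

In OBM, also called AdWords, queries arrive one at a time. Each may be matched to one offline node, which pays its bid out of a fixed budget. Yang, Li, Wierman and Ren [1] study how the competitive ratio depends on the maximum bid-budget ratio $\kappa$, under two rules for a bid that exceeds the remaining budget.

- *Without FLM*, the match is forbidden. This models indivisible requests such as virtual machines.
- *With FLM*, the match is allowed and earns the remaining budget.

Their algorithm MetaAd discounts each bid by a function of the remaining budget, and they leave the best such function open. We ask how far any algorithm can improve on their ratios when bids are small but not infinitesimal.

Deterministic algorithms face a known barrier. If all nonzero bids are a $1/k$ fraction of the budget, their ratio is at most $1-(1+1/k)^{-k}=1-1/e-\Theta(1/k)$ under either rule [5]. So no discounting function removes the linear loss. To our knowledge, no randomized algorithm for general bids was known to remove it either.

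**Contributions.** We determine the loss from $1-1/e$, including its leading constant, against the linear program (LP) used in [1].

| Loss as $\kappa\to0$ | Earlier guarantees | Optimal randomized loss |
|---|---|---|
| Without FLM | $O(\kappa)$ [1] | $\kappa/e+O(\kappa^2)$ (Theorem 4.2) |
| With FLM | $O(\kappa)$ [1, 4] | $\kappa^2/(8e)+O(\kappa^{2.01})$ (Theorem 5.1) |

The hard instances are simple. They extend an example of Kapralov, Post and Vondrák [6] and use a single bid value. Most of our work goes into proving that, to leading order, no graph and no mixture of bids is harder.

The separation between the two models also holds against the integral offline optimum. There the loss is $\Theta(\kappa)$ without FLM and $O(\kappa^2)$ with FLM.

## 2 Related Work

Online bipartite matching and the triangular hard instance are due to [2]. The ratio $1-1/e$ for small bids is due to [3]. With FLM, the primal-dual algorithm of [4] achieves $(1-\kappa)(1-(1+\kappa)^{-1/\kappa})$, and [12] achieves $(1-1/e)/(1+\kappa)$ for decomposable bids. MetaAd [1] gives $\kappa$-dependent ratios in both models.

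For unrestricted bids with FLM, randomized algorithms achieve $0.5016$ [7], $0.504$ [8] and $0.530$ [9]. No algorithm is $0.612$-competitive against the LP [6]. Panigrahi and Zhang [10] recently ruled out $1-1/e$ against the integral optimum. Without FLM, [11] gives a ratio of $1/4$ and an upper bound of $0.461$. These results concern large bids and do not determine the behavior as $\kappa\to0$.

Our main external tool is the online vector balancing theorem of Kulkarni, Reis and Rothvoss [13]; see [14] for a linear-time version. We pass from signs to multiway choices by classical bit-by-bit rounding [15], which [16] also uses to extend [13]. The discounting function in Section 4 follows the method of [17] for concave returns. The quantile rule in Section 5 is related to Alaei's magician [18].

## 3 Problem Formulation

The offline nodes $u\in\mathcal U$ and their budgets $B_u>0$ are known at the start. In round $t=1,\dots,V$, a query reveals bids $w_{u,t}\ge0$. We call $a_{u,t}=w_{u,t}/B_u$ its *size* for $u$. All sizes are at most $\kappa$. The algorithm irrevocably matches the query to at most one node, and $P$ denotes its total reward.

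The benchmark is

$$P^*=\max\Big\{\sum_{u,t}w_{u,t}y_{u,t}\ :\ \sum_t a_{u,t}y_{u,t}\le1\ \ \forall u,\quad \sum_u y_{u,t}\le 1\ \ \forall t,\quad y\ge0\Big\}.$$

It is at least the integral offline optimum in both models. An algorithm is $\eta$-competitive if $\mathbb E P\ge\eta P^*$ on every instance fixed in advance. Let $\eta^*(\kappa)$ be the supremum of such ratios without FLM, over randomized algorithms that know $\kappa$. Define $\eta^*_{\rm FLM}(\kappa)$ in the same way with FLM.

**Conventions.** In asymptotic statements, $\kappa$ is below a sufficiently small absolute constant. Implied constants never depend on the instance. A quantity is *negligible* if it is $O(\kappa^j)$ for every fixed $j$. We put $n=\lceil\kappa^{-2}\rceil$.

A random variable $X$ is *$K$-subgaussian* if $\mathbb E e^{X^2/K^2}\le2$. This implies $\Pr(|X|>s)\le2e^{-s^2/K^2}$. A random vector is $K$-subgaussian if its inner product with every unit vector is. Subgaussian parameters add under sums, even without independence.

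## 4 RoundAd: Balanced Rounding for OBM

### 4.1 Upper Bounds on the Competitive Ratio

**Proposition 4.1.**

1. If $k\ge1$ is an integer and $w=1/(k+\frac12)\le\kappa$, then $\eta^*_{\rm FLM}(\kappa)\le1-\cosh(w/2)/e$. Hence $\eta^*_{\rm FLM}(\kappa)\le1-\frac1e-\frac{\kappa^2}{8e}+O(\kappa^3)$.
2. If $k=\lfloor1/\kappa\rfloor$, then $\eta^*(\kappa)\le1-e^{-k/(k+1)}=1-\frac1e-\frac\kappa e+O(\kappa^2)$.
3. Without FLM, every randomized algorithm has ratio at most $1-\frac1e-\frac{e-1}{e^2}\kappa+O(\kappa^2)$, even against the integral optimum.

The case $k=1$ of part 1 is the bound $0.612$ of [6]. The proof, in Appendix A.1, uses a triangular instance whose bid does not divide the budget. Without FLM, almost one bid's worth of each budget is unusable. With FLM, the whole budget is usable, and half of the last bid is wasted.

### 4.2 Algorithm Design

Independent rounding can give a node's load a variance of order $\kappa$. The next lemma reduces it to $O(\kappa^2)$.

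**Lemma 1 (Balanced rounding).** Suppose round $t$ reveals finitely many options $j$, a probability vector $(p_{t,j})_j$, and vectors $v_{t,j}\in\mathbb R^d$ of Euclidean norm at most $1$. Suppose these data are fixed in advance. There is an online rule that picks options $J_t$ with $\Pr(J_t=j)=p_{t,j}$ such that, for every $t$,

$$\sum_{s\le t}\Big(v_{s,J_s}-\sum_jp_{s,j}v_{s,j}\Big)\quad\text{is $22$-subgaussian.}$$

Put $c=1-\kappa$ without FLM and $c=1$ with FLM. Let $\sigma=132\kappa$, let $T$ have density $e^{-|x-c|/\sigma}/(2\sigma)$, and define the discounting function

$$f(x)=\mathbb E\,(1-e^{x-T})^+ .$$

> **Algorithm 1 (RoundAd).** Start with $x_u=0$ for all $u$. In round $t$:
>
> 1. Cut the query into $n$ equal pieces. Give each piece in turn to a node with the largest score $w_{u,t}f(x_u)$, if that score is positive, and add $a_{u,t}/n$ to $x_u$. Break ties by a fixed order.
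> 2. Apply Lemma 1. Option $u$ has the fraction of pieces given to $u$ as its probability. Its vector has the single entry $a_{u,t}/\kappa$, in coordinate $u$. A null option with the zero vector takes any remaining probability.
> 3. If $J_t$ is a node and the match is allowed, match the query to it.

Step 1 is a MetaAd-type rule run on the pieces. It never looks at the random choices, so Lemma 1 applies.

### 4.3 Competitive Analysis

**Theorem 4.2.** RoundAd is $(1-e^{-c}-O(\kappa^2))$-competitive. With FLM its loss is therefore $O(\kappa^2)$. Without FLM it matches Proposition 4.1, so

$$\eta^*(\kappa)=1-\frac1e-\frac\kappa e+O(\kappa^2).$$

Both of our analyses use the following form of weak duality. Fix an optimal LP solution $y^*$. Since $\sum_uy^*_{u,t}\le1$, any $\Gamma$ and any prices $\beta_t\ge0$ satisfy

$$\Gamma P^*\le\sum_t\beta_t+\sum_uB_u\alpha_u,\qquad\text{where }\ \alpha_u=\frac1{B_u}\sum_ty^*_{u,t}(\Gamma w_{u,t}-\beta_t).\tag{1}$$

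Rounding lowers a node's expected reward by an $O(\kappa)$ fraction of its budget, and only when $x_u$ is within about $\kappa$ of $c$. The function $f$ is chosen so that the ratio pays for the integral of this shortfall over $x_u$, which is $O(\kappa^2)$. Lemma 1 and Theorem 4.2 are proved in Appendices A.2 and A.3.

## 5 The Exact Constant for OBM with FLM

**Theorem 5.1.** As $\kappa\to0$,

$$\eta^*_{\rm FLM}(\kappa)=1-\frac1e-\frac{\kappa^2}{8e}+O(\kappa^{2.01}).$$

### 5.1 Algorithm Design

Each node passes through the stages *early*, *closing*, *cleanup* and *finished*. The early stage resembles RoundAd. The closing stage covers the end of the budget. There the node takes queries only in those random outcomes where it has the most room left. Doing so sometimes diverts a query meant for another node, and the cleanup stage makes up for these losses.

Set

$$\epsilon=\kappa^{1/33},\quad L=\kappa\epsilon^{-1/3},\quad\rho=\lceil\epsilon^{10}n\rceil/n,\quad h=3L/\rho,\quad\theta=\kappa^2/8 .$$

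Then $\kappa\ll L\ll h\ll\epsilon$, and

$$\kappa^3/L=\epsilon L^2=\kappa^{2+1/99},\qquad h^3=O(\epsilon L^2).\tag{2}$$

In this section and Appendix B, the discounting function is

$$f(x)=1-(1+\theta)e^{x-1}+b(x),\qquad b(x)=4h\,(x-1+2h)^+ .$$

We use it only on $[0,1-L/2]$. There it is decreasing, $1$-Lipschitz, and at least $(1-x)/2$. The target ratio is $\Gamma=f(0)=1-1/e-\kappa^2/(8e)$.

The algorithm tracks two expectations over its own randomness:

- $x_{u,t}$ is the expected total size matched to $u$ in its early rounds up to round $t$, without truncation at the budget.
- $M_{u,t}$ is the expected fraction of $u$'s budget that remains after round $t$.

Each closing node also has a random multiplier $\lambda_u$ and a random *virtual gap* $g_u$. Both are initialized in Step 5.

**Algorithm 2.** All nodes start early. Round $t$ has five steps.

**Step 1 (Plan).** Cut the query into $n$ equal pieces. Give each in turn to an eligible node with the largest score, if that score is positive, breaking ties by a fixed order. Let $p_{u,t}$ be the share given to $u$ so far.

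- An early node has score $w_{u,t}f(x_{u,t-1}+a_{u,t}p_{u,t})$.
- A closing or cleanup node has score $(1+\epsilon)w_{u,t}M_{u,t-1}$.
- A finished node has score $0$.

A closing node whose share reaches $\rho$ is *capped*, and is ineligible for the rest of the round. All other nodes are eligible. Let $R_t$ be the total share of the closing nodes. The round is *pooled* if $R_t\ge\epsilon^2$ and *sparse* otherwise.

**Step 2 (Round).** Pick $J_t$ by Lemma 1, with the following options.

- In a pooled round, each non-closing node has probability $\hat p_{u,t}=p_{u,t}$, and an option "pool" has probability $R_t$. Put $\chi_t=\mathbf 1[J_t=\text{pool}]/R_t$.
- In a sparse round, each non-closing node has probability $\hat p_{u,t}=p_{u,t}/(1-R_t)$. Put $\chi_t=1$.

A null option takes any remaining probability. The vectors have four coordinates per node, with these nonzero entries:

| Option | Coordinate | Entry |
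|---|---|---|
| early node $u$ | $(u,1)$ | $a_{u,t}/\kappa$ |
| early node $u$, in a sparse round | $(u,2)$ | $a_{u,t}R_t/(\epsilon\kappa)$ |
| pool | $(u,3)$ for each closing $u$ | $a_{u,t}p_{u,t}/(\epsilon\kappa R_t)$ |
| cleanup node $u$ | $(u,4)$ | $a_{u,t}/\kappa$ |

The pool vector has squared norm at most $\rho/\epsilon^4\le1$. All norms are thus at most $2$, and we halve the vectors before applying the lemma.

**Step 3 (Mark).** Each closing node draws a fresh uniform number to break ties. It is *active*, written $A_{u,t}=1$, if $g_u$ lies in the top $\epsilon$-fraction of its conditional distribution given $J_1,\dots,J_{t-1}$. Otherwise $A_{u,t}=0$. Put

$$\pi_{u,t}=(1-\epsilon)\lambda_u\chi_tp_{u,t},\qquad q_{u,t}=A_{u,t}\pi_{u,t}/\epsilon,\qquad Q_t=\sum_{u\text{ closing}}q_{u,t}.$$

If $Q_t\le1$, mark at most one closing node, choosing $u$ with probability $q_{u,t}$. If $Q_t>1$, call the round a *jam* and mark each closing $u$ independently with probability $q_{u,t}$. Marks use fresh randomness. Every marked node replaces $g_u$ by $(g_u-a_{u,t})^+$.

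**Step 4 (Match).** In a jam, skip the query. Otherwise match it to the marked node, if there is one. If no node is marked and $J_t$ is a node, match it to $J_t$. When $J_t$ is a node but a marked node takes the query, we say the query is *diverted*.

**Step 5 (Update stages).** For an early node in a sparse round, put $\zeta_{u,t}=a_{u,t}\hat p_{u,t}R_t$. In all other cases put $\zeta_{u,t}=0$. Let $Z_u=\sum_t\zeta_{u,t}$. Here and below, a stage name under a sum restricts it to the rounds that $u$ spends in that stage.

- An early node becomes closing once $\hat x_u=\sum_{\rm early}a_{u,t}\hat p_{u,t}\ge1-L$. Define
$$L_u=1-\hat x_u\in[L-\kappa,L],\qquad\delta_u=\sum_{\rm early}a_{u,t}(\mathbf 1[J_t=u]-\hat p_{u,t}).$$
Set $\lambda_u=1-\delta_u/L_u$ if $|\delta_u|\le L/4$, and $\lambda_u=0$ otherwise. Set $g_u=\lambda_uL_u$.
- A closing node moves to cleanup once $\sum_{\rm closing}a_{u,t}p_{u,t}\ge2L$.
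- A cleanup node is finished once $\sum_{\rm cleanup}a_{u,t}\hat p_{u,t}\ge10(L+Z_u/\epsilon)$.

This completes the algorithm. Since $\lambda_u\in\{0\}\cup[2/3,4/3]$, we have $\pi_{u,t}=O(\epsilon^8)$ and $q_{u,t}\le1/2$.

The scores use expectations and never realized budgets. By induction on $t$, all stages, shares, probabilities and vectors in round $t$ are therefore deterministic functions of the first $t$ queries. So the algorithm is online, and the input to Lemma 1 is fixed in advance.

### 5.2 Competitive Analysis

The constant $1/8$ arises in the closing stage. Suppose a node's gap is positive with probability $\nu$, and the threshold for being active is $\gamma$. Its expected gap is then at most about $\gamma\nu$, and this is its price per unit of bid. A query that exhausts the gap wastes at most $\kappa-\gamma$. So the total price of wasted bids is at most about

$$\int_0^1\gamma(\kappa-\gamma)\,\nu\,d\nu\le\frac{\kappa^2}8 .$$

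Appendix B makes this precise and handles three further effects.

- **Earlier rounding errors.** The multiplier $\lambda_u$ scales a node's intake to its initial gap. This cancels the variance of $\delta_u$, which would otherwise cost order $\kappa^2$.
- **Competition among closing nodes.** Their activity indicators are dependent, but weighted sums of them have at most twice the variance of the independent case. Hence jams are rare.
- **Diversions.** Their cost is charged to the closing nodes that cause them.

## 6 Conclusion

Against the offline LP, the optimal randomized loss from $1-1/e$ is asymptotic to $\kappa/e$ without FLM and to $\kappa^2/(8e)$ with FLM. In both models, a triangular instance with one bid value is worst to leading order.

**Limitations and Future Directions.** The tight results are asymptotic. We have not optimized the error terms, and we claim no better algorithm for moderate $\kappa$. Algorithm 2 uses exact distributions of its own state, and we give no bound on its running time. Against the integral optimum, we leave open the constant without FLM, which lies between $(e-1)/e^2$ and $1/e$, and whether the loss with FLM is $o(\kappa^2)$.

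## References

[1] J. Yang, P. Li, A. Wierman, S. Ren. Online budgeted matching with general bids. NeurIPS 2024.

[2] R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC 1990.

[3] A. Mehta, A. Saberi, U. Vazirani, V. Vazirani. AdWords and generalized online matching. J. ACM, 2007.

[4] N. Buchbinder, K. Jain, J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. ESA 2007.

[5] B. Kalyanasundaram, K. Pruhs. An optimal deterministic algorithm for online b-matching. Theor. Comput. Sci., 2000.

[6] M. Kapralov, I. Post, J. Vondrák. Online submodular welfare maximization: Greedy is optimal. SODA 2013.

[7] Z. Huang, Q. Zhang, Y. Zhang. AdWords in a panorama. FOCS 2020.

[8] Z. Chen, Z. Huang, E. Sun. Stochastic online correlated selection. FOCS 2024.

[9] Z. Huang, K. Patton, P. Yang, J. Zhao. Online correlated exponential clocks. arXiv:2611.11133.

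[10] D. Panigrahi, I. Zhang. The competitive ratio of online budgeted allocation is strictly smaller than $1-1/e$. arXiv:2610.41136.

[11] W. Ma, D. Simchi-Levi, J. Zhao. The competitive ratio of threshold policies for online unit-density knapsack problems. arXiv:1907.08735.

[12] R. Udwani. Adwords with unknown budgets and beyond. arXiv:2110.00504.

[13] J. Kulkarni, V. Reis, T. Rothvoss. Optimal online discrepancy minimization. STOC 2024; arXiv:2308.01406.

[14] I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388.

[15] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European J. Combin., 1986.

[16] D. Halpern, A. Psomas, P. Verma, D. Xie. Online envy minimization and multicolor discrepancy: Equivalences and separations. arXiv:2502.14624.

[17] N. Devanur, K. Jain. Online matching with concave returns. STOC 2012.

[18] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. SIAM J. Comput., 2014.

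## Appendix A. Proofs for Section 4

### A.1 Proof of Proposition 4.1

It suffices to bound the expected reward of a deterministic algorithm on a random instance.

**Parts 1 and 2.** Let $w\le\kappa$ be rational, and choose an integer $m$ such that $m/w$ is an integer. Take $N$ groups of $m$ nodes with unit budgets. In each of $N$ phases, $m/w$ queries arrive, and every surviving node bids $w$ on them. After the phase, a uniformly random surviving group is removed and bids zero from then on. Spreading each phase evenly over the group removed after it shows that $P^*=Nm$.

Call the sum of the untruncated bids matched to a node its *load*. For $i\le j$, given the history through the queries of phase $i$, the group removed after phase $j$ is uniform among $N-i+1$ groups. Its expected average load is therefore at most

$$\ell_j=\sum_{i\le j}\frac1{N-i+1}.$$

Suppose a node's reward is at most $v(\text{load})$, where $v$ is bounded, continuous, concave and nondecreasing. By Jensen's inequality, the ratio is at most

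$$\frac1N\sum_jv(\ell_j)\ \xrightarrow{N\to\infty}\ \int_0^1v(-\ln(1-s))\,ds=\int_0^\infty e^{-x}v(x)\,dx .$$

For $v(x)=\min(x,c)$ the limit is $1-e^{-c}$.

For part 1, take $v(x)=\frac12\min(x,1-\frac w2)+\frac12\min(x,1+\frac w2)$. This equals $\min(x,1)$ at every multiple of $w$, and gives $1-\cosh(w/2)/e$. The choice $k=\lceil1/\kappa\rceil$ has $w=\kappa-O(\kappa^2)$, which gives the expansion.

For part 2, take a rational $w\in(\frac1{k+1},\kappa]$. At most $k$ bids fit in a budget, so $v(x)=\min(x,kw)$ is valid. Let $w$ decrease to $1/(k+1)$.

**Part 3.** Let $k=\lceil1/\kappa\rceil$, $w\in(\frac1{k+1},\frac1k)$ and $c=kw$. Use $N$ groups of one node, with $k$ queries of bid $w$ per phase. Stop after $\lfloor(1-1/e)N\rfloor$ phases. Then give each survivor $k$ private queries of bid $1/k$. The integral optimum is at least $N(c(1-1/e)+1/e-o(1))$.

A node holds at most $k$ queries in total. So a survivor with $i$ bids of value $w$ earns at most $1-(1-c)i/k$. Let $\mu$ be the expected average of $i/k$ over the final survivors.

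The expected average of $i/k$ over the surviving nodes never decreases with time, because removals are uniform. Hence the node removed after phase $j$ has $\mathbb E[i/k]\le\min(\ell_j,\mu)$. Up to $o(1)$, the expected reward divided by $N$ is at most

$$c\int_0^1e^{-x}\min(x,\mu)\,dx+\frac{1-(1-c)\mu}e=c(1-e^{-\mu})+\frac{1-\mu}e\le c-\frac{1+\ln c}e .$$

The ratio is thus at most $(ec-1-\ln c)/((e-1)c+1)$. Let $c$ decrease to $k/(k+1)=1-\kappa+O(\kappa^2)$. The bound becomes $(1-1/e)(1-\kappa/e)+O(\kappa^2)$. ∎

### A.2 Proof of Lemma 1

We use the following result.

> **Theorem ([13, Theorem 1]).** There is a randomized online algorithm that assigns signs to any fixed sequence of vectors in $\mathbb R^d$ of norm at most $1$, so that every signed prefix sum is $10$-subgaussian. It does not need to know the length of the sequence.

Take independent copies $k=1,2,\dots$ of this algorithm. Multiply all signs of each copy by one independent fair sign, so that every sign has mean zero.

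In round $t$, choose $k_t$ so that $2^{-k_t}$ times the number of options is at most $2^{-t}$. Partition $[0,1)$ into intervals of lengths $p_{t,j}$. Count the points of a uniformly shifted grid of spacing $2^{-k_t}$ in each interval. This rounds the probability vector, without bias, to one whose entries are multiples of $2^{-k_t}$. Over all rounds, the resulting error in the vector sum has norm at most $1$, so it is $2$-subgaussian.

Now process $k=k_t,\dots,1$. The entries are multiples of $2^{-k}$ and sum to $1$, so an even number of them are odd multiples. Pair these in a fixed order. For each pair $(i,j)$, give $(v_{t,i}-v_{t,j})/2$ to copy $k$ and receive a sign $s$. Add $s2^{-k}$ to entry $i$ and subtract it from entry $j$. The result is a probability vector whose entries are multiples of $2^{1-k}$. After $k=1$, one entry equals $1$, and it defines $J_t$.

The whole input of copy $k$ is determined by the grid shifts and the copies with larger indices. Condition on these. The input is then fixed, the changes made by copy $k$ have mean zero, and their contribution to the vector sum is $20\cdot2^{-k}$-subgaussian. Hence the marginals are exact, and the total parameter is at most $2+\sum_k20\cdot2^{-k}=22$. ∎

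### A.3 Proof of Theorem 4.2

Let $x_u$ denote its final value, and let $X_u=\sum_ta_{u,t}\mathbf 1[J_t=u]$. Without FLM, a node that refuses a query has already spent more than a $1-\kappa$ fraction of its budget. So in both models, $u$ earns at least $B_u\min(X_u,c)$. Put $r_u=\mathbb E\min(X_u,c)$.

By Lemma 1, $\delta=X_u-x_u$ has mean zero and is $K$-subgaussian for $K=22\kappa$. Thus $\Pr(|\delta|>s)\le3e^{-s/K}$, and $\mathbb E(\pm\delta-s)^+\le\frac\sigma2e^{-s/\sigma}$ for $s\ge0$. Taking $s=|x_u-c|$ gives $r_u\ge v(x_u)$, where

$$v(x)=\min(x,c)-\tfrac\sigma2e^{-|x-c|/\sigma}=\mathbb E\min(x,T).$$

We claim that

$$r_u\ge v(x_u)-v(0)-\kappa^3\min(x_u,1)\quad\text{and}\quad r_u\ge\tfrac12\min(x_u,1).\tag{3}$$

If $x_u>c/n$, both follow from the formula for $v$, whose exponential term is negligible on $[0,1/2]$. If $x_u\le c/n$, then $X_u\le nx_u\le c$, because every positive share is at least $1/n$. In that case $r_u=x_u\ge v(x_u)-v(0)$.

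The function $f$ is decreasing and $1$-Lipschitz, with values in $[0,1]$. It satisfies $f'=f-v'$, so

$$\int_0^xf+f(0)-f(x)=v(x)-v(0).$$

Let $\Gamma=f(0)$. Let $\beta_t$ be the average winning score of the pieces of query $t$, counting zero for unassigned pieces. Then $\beta_t\ge w_{u,t}f(x_u)$ for all $u$, so $\alpha_u\le f(0)-f(x_u)$.

The contribution of $u$ to $\sum_t\beta_t$ is $B_u$ times a left Riemann sum of $f$ with mesh at most $\kappa^3$. That sum exceeds $\int_0^{x_u}f$ by at most $\kappa^3(f(0)-f(x_u))\le\kappa^3\min(x_u,1)$. Now (1) and (3) give

$$\Gamma P^*\le(1+4\kappa^3)\,\mathbb EP.$$

Finally, $\Gamma\ge1-\mathbb Ee^{-T}=1-e^{-c}/(1-\sigma^2)=1-e^{-c}-O(\kappa^2)$. ∎

## Appendix B. Proof of Theorem 5.1

Proposition 4.1 gives the upper bound, so it remains to analyze Algorithm 2. Fix an instance and write $\omega=(J_1,\dots,J_V)$. The symbols $x_u$, $M_u$, $Z_u$, $\hat x_u$ and $\delta_u$ denote final values, also for nodes that stay early. A node is *late* if its early stage has ended. Put

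$$\xi_u=\epsilon L^2+Z_u^2/\epsilon,$$

so that $LZ_u\le\xi_u$.

The randomness in Step 3 is independent of $\omega$. So the law of a gap before round $t$, given $\omega$, depends only on $J_1,\dots,J_{t-1}$. Given $\omega$, a closing node is therefore active with probability $\epsilon$ and marked with probability $\pi_{u,t}$.

### B.1 Rounding and the Early Stage

By Lemma 1, for fixed coefficients $c_u$, the sum $\sum_uc_u\delta_u$ has mean zero and is $O(\kappa\|c\|_2)$-subgaussian. In particular, for late $u$, the second moment of $\lambda_u-(1-\delta_u/L_u)$ is negligible.

Let $\mathcal E_u$ be the set of outcomes $\omega$ satisfying the following conditions.

- **(E1)** $|\delta_u|\le L/4$.
- **(E2)** $\sum_{\text{early, sparse}}a_{u,t}R_t\mathbf 1[J_t=u]\le Z_u+\epsilon L$.
- **(E3)** Every partial sum of $\sum_{\rm closing}a_{u,t}p_{u,t}(\chi_t-1)$ has absolute value at most $3\epsilon L$.
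- **(E4)** $\sum_{\rm cleanup}a_{u,t}(\mathbf 1[J_t=u]-\hat p_{u,t})\ge-L$.

The complement of $\mathcal E_u$ has negligible probability. Indeed, each of (E1), (E2) and (E4) fails only if one coordinate in Step 2 deviates from its mean by $\Omega(L/\kappa)=\Omega(\kappa^{-1/99})$.

For (E3), the sum $\sum_{\rm closing}a_{u,t}p_{u,t}$ is at most $3L$ and has steps at most $\rho\kappa\le\epsilon L$. Choose $O(1/\epsilon)$ deterministic checkpoints, including both ends, between which it grows by at most $2\epsilon L$. Except with negligible probability, the deviation is at most $\epsilon L$ at every checkpoint. Both this sum and its $\chi_t$-weighted version are nondecreasing, so (E3) follows.

Diversions occur only in sparse rounds. In such a round, $Q_t\le2R_t/\epsilon\le2\epsilon$, so there is no jam. Given $\omega$, the probability that some node is marked is $\sum_u\pi_{u,t}\le2R_t$. Unconditionally it is at most $R_t$, because $(1-\epsilon)\mathbb E\lambda_u\le1$.

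Let $p'_{u,t}$ be the probability that query $t$ is matched to the non-closing node $u$. In a pooled round, $p'_{u,t}=p_{u,t}$. In a sparse round, $(1-2R_t)\hat p_{u,t}\le p'_{u,t}\le\hat p_{u,t}$. So in the early rounds of $u$,

$$|x_{u,t}-x_{u,t-1}-a_{u,t}p_{u,t}|\le\zeta_{u,t}.\tag{4}$$

The expected size diverted from $u$ while it is early is $\hat x_u-x_u\le2Z_u\le2\epsilon^2\hat x_u$. For late nodes this gives

$$L_u\le1-x_u\le L+2Z_u\le\tfrac12.\tag{5}$$

Finally, every node satisfies

$$1-M_u\ge(1-\kappa^3)x_u.\tag{6}$$

To see this, let $X$ be the total size matched to $u$ while it is early. Then $1-M_u\ge x_u-\mathbb E(X-1)^+$. Since $X\le1-L/2+\delta_u$, the last expectation is negligible. This proves (6) when $x_u\ge1/(2n)$. Otherwise $X\le n\hat x_u\le2nx_u\le1$, and the expectation is zero.

### B.2 Jams Are Rare

**Lemma 2.** In every round, $\Pr(Q_t>1)=O(\epsilon^5)$.

*Proof.* We first show that for fixed $\omega$ and any coefficients $c_u$,

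$$\operatorname{Var}\Big(\sum_uc_uA_{u,t}\,\Big|\,\omega\Big)\le2\epsilon\sum_uc_u^2.\tag{7}$$

Reveal the remaining randomness round by round, first the tie-breaking numbers and then the marks. Call a node's own numbers and marks its *record*. Given everything revealed so far, its next number is uniform, and the probability of its next mark is a function of its record. So the Doob martingale of $A_{u,t}$ depends only on the record of $u$.

When the numbers are revealed, the increments of these martingales are conditionally independent. When the marks $I_u$ of a round $s$ are revealed, the increment for $u$ has the form $d_u(I_u-q_{u,s})$, with $d_u$ already determined. Under either marking rule, the conditional variance of $\sum_uc_ud_uI_u$ is at most

$$\sum_uc_u^2d_u^2q_{u,s}\le2\sum_uc_u^2d_u^2q_{u,s}(1-q_{u,s}).$$

Thus at every step, the variance of the combined increment is at most twice the sum of the individual variances. Summing over the steps bounds the left side of (7) by $2\sum_uc_u^2\operatorname{Var}(A_{u,t}\mid\omega)$, which proves (7).

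Only pooled rounds can jam. There the weights $p_{u,t}/R_t$ of the closing nodes sum to $1$ and have Euclidean norm at most $\sqrt\rho/\epsilon=O(\epsilon^4)$. By Section B.1, $\sum_u(\lambda_u-1)p_{u,t}/R_t$ has second moment $O(\epsilon^8)$. So, except with probability $O(\epsilon^6)$,

$$\mathbb E[Q_t\mid\omega]=\sum_u\pi_{u,t}\le(1-\epsilon)\sum_u\lambda_up_{u,t}/R_t\le1-\epsilon/2 .$$

For such $\omega$, (7) gives $\operatorname{Var}(Q_t\mid\omega)\le2\sum_u\pi_{u,t}^2/\epsilon=O(\epsilon^7)$. Chebyshev's inequality completes the proof. ∎

Since $q_{u,t}\le2p_{u,t}/\epsilon^3$, the expected total size for which $u$ is marked in jams is $O(\epsilon^2L)$. Under (E1), the remaining budget fraction of a closing node is at most the sum of its virtual gap, the size diverted from it while it was early, and the size for which it was marked in jams. Let $g_{u,t}$ be the virtual gap after round $t$. From the start to the end of the closing stage, we get

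$$M_{u,t}\le\mathbb Eg_{u,t}+2Z_u+O(\epsilon L).\tag{8}$$

### B.3 The Closing Stage

**Lemma 3.** Every late node satisfies

$$C_u:=(1+\epsilon)\sum_{\rm closing}M_{u,t-1}a_{u,t}p_{u,t}\le\frac{L_u^2}2+\theta+O(\epsilon L^2+LZ_u).$$

If its closing stage ends in round $t$, then $M_{u,t}=O(Z_u+\epsilon L)$.

*Proof.* Fix $\omega\in\mathcal E_u$ and drop the index $u$. Let $g^0=\lambda L_u\le2L$ be the initial gap, and let $I_t$ indicate a mark. Conditionally on $\omega$, define

$$m_t=\mathbb Eg_t,\qquad\nu_t=\Pr(g_t>0),\qquad W_t=\mathbb E\big[I_t(a_t-g_{t-1})^+\big].$$

The size of a marked query either reduces the gap or is wasted. Hence

$$a_t\pi_t=(m_{t-1}-m_t)+W_t.\tag{9}$$

Let $\gamma_t\ge0$ be the activity threshold. Thus $g_{t-1}\ge\gamma_t$ when the node is active, and $g_{t-1}\le\gamma_t$ otherwise. It follows that

$$m_{t-1}\le\epsilon g^0+\gamma_t\nu_{t-1}.\tag{10}$$

If $\gamma_t>0$, waste occurs only when a gap of at least $\gamma_t$ drops to zero. In that case

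$$W_t\le(\kappa-\gamma_t)^+(\nu_{t-1}-\nu_t).\tag{11}$$

Since $\gamma(\kappa-\gamma)\le\kappa^2/4$, for every $\gamma_t\ge0$ we obtain

$$m_{t-1}W_t\le\epsilon g^0W_t+\frac{\kappa^2}4\nu_{t-1}(\nu_{t-1}-\nu_t).$$

A nonincreasing nonnegative sequence $z_t$ with initial value $z$ and steps at most $d$ satisfies $\sum z_{t-1}(z_{t-1}-z_t)\le(z^2+zd)/2$. The steps of $\nu_t$ are at most $\pi_t=O(\epsilon^8)$, and those of $m_t$ are at most $\kappa\pi_t$. Also, $\sum W_t\le\sum a_t\pi_t=O(L)$ by (E3). Multiplying (9) by $m_{t-1}$ and summing therefore gives

$$\sum m_{t-1}a_t\pi_t\le\frac{\lambda^2L_u^2}2+\frac{\kappa^2}8+O(\epsilon L^2).$$

Recall that $\pi_t=(1-\epsilon)\lambda\chi_tp_t$. As $m_t$ is nonincreasing, summation by parts and (E3) give $|\sum m_{t-1}a_tp_t(\chi_t-1)|\le3\epsilon Lg^0$. Hence

$$\sum m_{t-1}a_tp_t\le\frac{\lambda L_u^2}2+\frac\theta\lambda+O(\epsilon L^2).$$

Now average over $\omega$. Outcomes outside $\mathcal E_u$ contribute a negligible amount, and $\mathbb E\lambda-1$ is negligible. On $\mathcal E_u$ we have $1/\lambda\le1+O(|\delta_u|/L)$, and $\mathbb E|\delta_u|=O(\kappa)$. By (2),

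$$\sum\mathbb E[g_{t-1}]\,a_tp_t\le L_u^2/2+\theta+O(\epsilon L^2).$$

Together with (8), this proves the first claim.

Suppose the closing stage ends, and again fix $\omega\in\mathcal E_u$. By (E3),

$$\sum a_t\pi_t\ge(1-\epsilon)\lambda(2-3\epsilon)L>g^0+\kappa.$$

If every $\gamma_t$ were positive, (9) and (11) would bound this sum by $g^0+\kappa$. So some $\gamma_t$ is zero. By (10), the final value of $m_t$ is then at most $\epsilon g^0$. Averaging and using (8) proves the second claim. ∎

### B.4 The Cleanup Stage

**Lemma 4.** Every late node satisfies

$$C'_u:=(1+\epsilon)\sum_{\rm cleanup}M_{u,t-1}a_{u,t}\hat p_{u,t}=O(\xi_u).$$

If $u$ is finished, then $M_u$ is negligible.

*Proof.* The sequence $M_{u,t}$ is nonincreasing. So Lemma 3 and the length of the stage give $C'_u=O((Z_u+\epsilon L)(L+Z_u/\epsilon))=O(\xi_u)$.

Let $u$ be finished and fix $\omega\in\mathcal E_u$. The early rounds with $J_t=u$ have total size at least $1-5L/4$. By (E4), the cleanup rounds with $J_t=u$ have total size $K\ge9L+10Z_u/\epsilon$.

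Given $\omega$ and the past, a query in a sparse round is diverted with probability at most $2R_t/\epsilon\le2\epsilon$. Let $D_t\in[0,\kappa]$ be the size diverted from $u$ in round $t$, and let $\mu_t$ be its conditional mean. By (E2),

$$\sum_t\mu_t\le2Z_u/\epsilon+2L+2\epsilon K.$$

Since $e^z\le1+2z$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}(D_s-2\mu_s)/\kappa\big)$ is a supermartingale. So $\sum D_t\le2\sum\mu_t+L$, except with probability at most $e^{-L/\kappa}$. When this holds, the size matched to $u$ is at least

$$1-\tfrac54L+(1-4\epsilon)(9L+10Z_u/\epsilon)-4Z_u/\epsilon-5L\ge1.$$

With FLM, the budget is then exhausted. ∎

### B.5 Prices and the Cost of Diversions

Let $\beta_t$ be the winning score of the last piece in Step 1, or zero if some piece is unassigned. Scores never increase within a round, so two properties hold.

- **(P1)** Every assigned piece has winning score at least $\beta_t$.
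- **(P2)** After Step 1, every node that is not capped has score at most $\beta_t$.

Put $\mathcal B=\sum_{u:\,x_u\ge1/2}B_u$. By (5), this sum includes every late node. Since $\mathbb EP=\sum_uB_u(1-M_u)$, (6) gives

$$\sum_uB_ux_u\le2\,\mathbb EP,\qquad\mathcal B\le4\,\mathbb EP.\tag{12}$$

**Lemma 5.** We have $\sum_uB_uZ_u^2=O(\epsilon^2L^2\mathcal B)$ and $\sum_uB_uZ_u=O(\epsilon L\mathcal B)$.

*Proof.* Let $S=\sum_uB_u\sum_t\zeta_{u,t}(1-x_{u,t-1})$. For an early round $t$ of $u$,

$$\sum_{s\ge t}\zeta_{u,s}\le\epsilon^2\sum_{s\ge t,\ \rm early}a_{u,s}\hat p_{u,s}\le\epsilon^2(1-x_{u,t-1}).$$

Multiplying by $B_u\zeta_{u,t}$ and summing gives

$$\sum_uB_uZ_u^2\le2\epsilon^2S.\tag{13}$$

For an early node, $1-x_{u,t-1}\ge L$. So (P2) and $f(x)\ge(1-x)/2$ give $w_{u,t}(1-x_{u,t-1})\le4\beta_t$. Since $\sum_u\hat p_{u,t}\le1$, it follows that $S\le4\sum_t\beta_tR_t$. By (P1) and Lemma 3,

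$$\sum_t\beta_tR_t\le\sum_{\rm late}B_uC_u=O\Big(L^2\mathcal B+\sum_uB_uZ_u^2\Big).$$

With (13), this gives $S=O(L^2\mathcal B+\epsilon^2S)$, and hence $S=O(L^2\mathcal B)$. The first claim now follows from (13).

Nodes with $x_u<1/2$ contribute at most $2S$ to $\sum_uB_uZ_u$. By Cauchy–Schwarz, the other nodes contribute $O(\epsilon L\mathcal B)$. ∎

### B.6 Completing the Proof

Write $F(x)=\int_0^xf$. Direct integration gives

$$F(x)+\Gamma-f(x)=x+\int_0^xb-b(x)\le x.\tag{14}$$

**The sum of the prices.** If $\beta_t>0$, every piece is assigned and the null option has probability zero. Section B.1 then shows that $\sum_{u\text{ non-closing}}p'_{u,t}\ge1-R_t$. Therefore

$$\beta_t\le\beta_t\Big(\sum_{u\text{ early}}p'_{u,t}+\sum_{u\text{ closing}}p_{u,t}+\sum_{u\text{ cleanup}}\hat p_{u,t}\Big).$$

Consider an early node with a positive share. Applying (P1) to its last piece and using (4) gives $\beta_t\le w_{u,t}(f(x_{u,t})+\zeta_{u,t}+\kappa^3)$. Also, $a_{u,t}p'_{u,t}=x_{u,t}-x_{u,t-1}\le\kappa$, and $f$ is decreasing. Applying (P1) to the other two sums as well, we obtain

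$$\sum_t\beta_t\le\sum_uB_u\big(F(x_u)+\kappa Z_u+\kappa^3x_u\big)+\sum_{\rm late}B_u(C_u+C'_u).\tag{15}$$

**Nodes that stay early.** In every early round of a node $u$, (P2) and (4) give

$$\beta_t\ge w_{u,t}f(x_u)-B_u\kappa\zeta_{u,t}.\tag{16}$$

If $u$ is not late, the LP constraints imply $\alpha_u\le\Gamma-f(x_u)+\kappa Z_u$. By (14) and (6),

$$\alpha_u+F(x_u)\le1-M_u+\kappa^3x_u+\kappa Z_u.\tag{17}$$

**Late nodes.** Put $s=1-x_u$. Since $\int_0^1b=8h^3$,

$$\Gamma+F(x_u)\le2-s-e^{-s}-\theta(1-s)+8h^3.$$

The function $2-s-e^{-s}$ is decreasing for $s\ge0$. So by (5), it is at most $1-L_u^2/2+L^3$. The terms $L_u^2/2$ and $\theta$ now cancel those in Lemma 3. Using also Lemma 4, (2) and (5), we get

$$\Gamma+F(x_u)+C_u+C'_u\le1+O(\xi_u).\tag{18}$$

Let $\psi=0$ if $u$ is finished, and $\psi=\min\{f(x_u),(1+\epsilon)M_u\}$ otherwise. Then $0\le\psi\le\Gamma$. By (16) and (P2), every round in which $u$ is not capped has $\beta_t\ge w_{u,t}\psi-B_u\kappa\zeta_{u,t}$. The queries on which $u$ is capped have total size at most $3L/\rho=h$. Hence

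$$\alpha_u\le\Gamma-(1-h)\psi+\kappa Z_u.\tag{19}$$

We claim that $M_u\le(1-h)\psi+O(\xi_u)$. If $u$ is finished, this is Lemma 4. If $\psi=(1+\epsilon)M_u$, it holds because $(1-h)(1+\epsilon)\ge1$.

In the remaining case, $\psi=f(x_u)\ge s-s^2/2-\theta+b(x_u)$. By (6), $M_u\le s+\kappa^3$. Thus

$$M_u-(1-h)\psi\le\kappa^3+hs+s^2/2+\theta-(1-h)b(x_u).$$

If $s\le h$, then $b(x_u)\ge4h^2$, and the right side is at most $\kappa^3$. If $s>h$, the right side is at most $\kappa^3+2s^2$, and (5) together with $h\ge2L$ gives $s\le4Z_u$. This proves the claim.

Combining the claim with (18) and (19), every late node satisfies

$$\alpha_u+F(x_u)+C_u+C'_u\le1-M_u+O(\xi_u).\tag{20}$$

**Summing over nodes.** Insert (15), (17) and (20) into (1):

$$\Gamma P^*\le\mathbb EP+O\Big(\sum_{\rm late}B_u\xi_u+\kappa\sum_uB_uZ_u+\kappa^3\sum_uB_ux_u\Big).$$

By Lemma 5 and (12), the error term is $O(\epsilon L^2)\,\mathbb EP$. By (2), Algorithm 2 therefore has competitive ratio at least

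$$1-\frac1e-\frac{\kappa^2}{8e}-O(\kappa^{2+1/99}).$$

Together with Proposition 4.1, this proves Theorem 5.1. ∎
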